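# The Exact Rank Threshold for the Landscape of Random Tensor Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to decompose a symmetric tensor is to maximize its polynomial over the unit sphere. For a fourth-order tensor with $n$ Gaussian components in $\mathbb R^d$, Ge and Ma proved that the only local maxima above the level $3n+\gamma\sqrt{nd}$ are the $2n$ that correspond to the components, provided $d\log^2d\lesssim n\le d^2/\mathrm{polylog}\,d$.

We determine the rank at which this picture ends. For every order $k\ge3$ there is an explicit constant $\kappa_k$ with the following property. If $n/d^{k-1}\to\kappa<\kappa_k$, then a superlevel set of the same form has exactly one local maximum per component, up to sign. If $\kappa>\kappa_k$, then even the global maximizers are asymptotically orthogonal to all components. For order four the threshold is $n=(0.00613\ldots)\,d^3$.

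For $d\le n\le cd^{k-1}$ we also describe the saddle points in the superlevel set. Every critical point of index $s-1$ is close to a normalized signed sum of $s$ components, and we count these points exactly for a growing range of $s$.

## 1 Introduction

Local search succeeds on a non-convex problem when the region it explores has no spurious local optimum. Random over-complete tensor decomposition is a basic model in which to ask how large such a region is, and for which parameters it exists.

Fix $k\ge3$ and let $T=\sum_{i=1}^na_i^{\otimes k}$, where $a_1,\dots,a_n\sim\mathcal N(0,\mathrm{Id}_d)$ are independent and $n\ge d$. The objective is
$$\max_{x\in S^{d-1}}\ f(x)=\langle T,x^{\otimes k}\rangle=\sum_{i=1}^n\langle a_i,x\rangle^k .$$
Let $\mu_j=\mathbb EZ^j$ for $Z\sim\mathcal N(0,1)$. A random guess has expected value $\mu_kn$, and we study the superlevel sets
$$L_\gamma=\{x\in S^{d-1}: f(x)\ge\mu_kn+\gamma\sqrt{nd}\}.$$
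Write $\bar a_i=a_i/\|a_i\|$. The set of desired solutions is $\mathcal A=\{\pm\bar a_i\}$ for even $k$ and $\mathcal A=\{\bar a_i\}$ for odd $k$.

Anandkumar, Ge and Janzamin [AGJ15] analyzed small neighborhoods of $\mathcal A$. The closest work to ours is that of Ge and Ma [GM17]. For $k=4$, a large constant $\gamma$, and $d\log^2d\lesssim n\le d^2/\mathrm{polylog}\,d$, they showed that $L_\gamma$ has exactly $2n$ local maxima, each within $\widetilde O(\sqrt{n/d^3})$ of $\mathcal A$. Kileel, Klock and Pereira [KKP21] proved a related theorem for a different objective, for ranks up to about $d^{\lfloor k/2\rfloor}$. Counting parameters, however, rules out recovery only beyond rank $d^{k-1}/k!$. This leaves a polynomial gap in which the local maxima of $f$ remain to be understood.

**Main results.** The *index* of a critical point is the number of positive eigenvalues of its Hessian on the sphere. Our first theorem closes the gap up to a constant factor and covers every index.

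**Theorem 1.1.** *For every $k\ge3$ and $\varepsilon\in(0,1)$ there are $\gamma,c>0$ such that the following holds with probability $1-O(n^{-10})$ when $d\le n\le cd^{k-1}$.*

*(a) The set $L_\gamma$ contains exactly $|\mathcal A|$ local maxima, one within distance $O(\sqrt{n/d^{k-1}})$ of each point of $\mathcal A$.*

*(b) If $x\in L_\gamma$ is a critical point of index $s-1$, then*
$$f(x)=\mu_kn+(1\pm\varepsilon)\,d^{k/2}s^{1-k/2},\qquad\Big\|x-\frac{v_1+\dots+v_s}{\sqrt s}\Big\|\le\varepsilon,$$
*for some $v_1,\dots,v_s\in\mathcal A$ that come from distinct components.*

*(c) Let $1\le s\le\min\{(cd^{k-1}/n)^{1/(k-2)},\,c\sqrt{d/\log d}\}$. The number of critical points of index $s-1$ in $L_\gamma$ is exactly $2^s\binom ns$ for even $k$, and exactly $\binom ns$ for odd $k$. All of them are nondegenerate.*

For $k=4$, part (a) extends the range of [GM17] to $d\le n\le cd^3$ and removes the logarithms from the error. The counts in (c) are those of an orthogonally decomposable tensor in $\mathbb R^n$ (see [Rob16, Siu26]), although here the dimension $d$ may be far below $n$.

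Our second theorem finds the leading constant of the largest admissible rank. Let $Z,Z_t$ be standard Gaussians with correlation $t$, and set
$$\xi(t)=\frac{\mathrm{Cov}(Z^k,Z_t^k)}{k^2\mu_{2k-2}},\qquad\mathcal P(\varphi)=\frac12\Big(\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)dt\Big).$$
Let $E$ be the minimum of $\mathcal P$ over continuous, positive, nonincreasing, concave functions $\varphi$ on $[0,1]$. Define
$$Q(m)=\frac{m^{2k-4}(1-m^2)}{\mu_{2k-2}},\qquad V(m)=\sqrt{1-m^2}+\frac{m^2}{k\sqrt{1-m^2}},\qquad m_0=\sqrt{\frac{k-2}{k-1}}.$$
On $[m_0,1)$, the function $Q$ decreases to $0$ and $V$ increases to $\infty$. We will see that $V(m_0)<E$. Hence there is a unique $m_c\in(m_0,1)$ with $V(m_c)=E$, and we put
$$\kappa_k=Q(m_c).$$

**Theorem 1.2.** *Let $k\ge3$ and $n/d^{k-1}\to\kappa\in(0,\infty)$.*

*(a) Suppose $\kappa<\kappa_k$, and let $m_*\in(m_c,1)$ solve $Q(m_*)=\kappa$. There is $\gamma=\gamma(k,\kappa)$ such that, with high probability, $L_\gamma$ contains exactly $|\mathcal A|$ critical points. They are nondegenerate local maxima $x_v$, $v\in\mathcal A$, and uniformly in $v$,*
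$$\langle x_v,v\rangle=m_*+o(1),\qquad f(x_v)=\mu_kn+(V(m_*)+o(1))\,k\sqrt{\mu_{2k-2}\,nd}.$$

*(b) Suppose $\kappa>\kappa_k$. With high probability, every global maximizer $x$ satisfies $\max_i|\langle x,\bar a_i\rangle|=o(1)$. In particular, every nonempty superlevel set contains a spurious local maximum.*

Appendix B shows that $0.0625\le\kappa_3<0.0629$ and $\kappa_4=0.00613\ldots$. The transition is discontinuous. For $k=4$, the correlation of the global maximizer with its nearest component drops from about $0.94$ to $0$.

The exponent $k-1$ has appeared in related problems. It is the capacity exponent of higher-order Hopfield networks [New88], and it is where the two terms in the norm estimate of [ACS25] for $T-\mathbb ET$ balance. For $k\in\{3,4\}$ and $\pm1$ components, Jha, Mazzali and Xu [JMX26] recently decomposed tensors of rank up to $d^{k-1}/\mathrm{polylog}\,d$ by sum-of-squares maximization over the hypercube. They point out that the mean of $f$ is a harmless shift even when it exceeds the signal. These results do not count local maxima on the sphere or locate the constant $\kappa_k$.

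**Our techniques.** We do not use the Kac–Rice formula, on which [GM17] is based. Instead we show that, at every point at once, the centered Hessian is that of a few nearly orthogonal components plus an error of norm $O(\sqrt{nd})$. The split into large and small correlations comes from work on empirical moments [ALPT10], and Ge and Ma combine it with the restricted isometry property in their local analysis. We apply it on the whole sphere. The exact count also needs a leave-one-out argument in the style of the cavity method. The saddles that we find are analogues of the mixture states of [AGS85].

At rank $\kappa d^{k-1}$ the error term is as large as the signal. We compare it with a spherical spin glass by Lindeberg's method, as in [Cha05], and apply the ground state formula of [CS17, JT17]. This leads to a scalar problem of the kind known from the spiked tensor model [BMMN19, JLM20]. Uniqueness of each local maximum follows from a bound on pairs of points, a simple case of the coupled-replica bounds used in [Tal06].

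**Organization.** Section 2 gives the preliminaries. Section 3 states the intermediate results and derives both theorems from them. Section 4 classifies the critical points, and Section 5 carries out the spin glass comparison. The appendices contain the concentration bounds and the scalar estimates.

## 2 Notations and Preliminaries

Throughout, $d$ is large and $d\le n\le d^k$. Put $\rho=n/d$ and $\Delta=\sqrt{n/d^{k-1}}$. Unless stated otherwise, $C$ denotes a constant that depends only on $k$ and may change between occurrences. We write $[t]_u=\max(-u,\min(t,u))$.

Let $b_i=a_i/\sqrt d$, let $B$ be the matrix with rows $b_i^\top$, and let $B_I$ consist of the rows in $I$. For $w\in\mathbb R^d$ we always write $z=Bw$. We use Bernstein's inequality, the bounded differences inequality, Gaussian concentration and the Sudakov–Fernique inequality in their standard forms [BLM13].

### 2.1 Critical points as fixed points

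Define
$$M(w)=\sum_i\big(z_i^{k-2}b_ib_i^\top-\mathbb E\,z_i^{k-2}b_ib_i^\top\big),\qquad\Phi(w)=M(w)w=\sum_iz_i^{k-1}b_i-\frac{\mu_kn}{d^{k/2}}\|w\|^{k-2}w.$$
The Jacobian of $\Phi$ is $\Phi'=(k-1)M$. Let $s(w)$ be the number of eigenvalues of $\Phi'(w)$ that exceed $1$.

**Claim 2.1.** *The map $w\mapsto x=w/\|w\|$ is a bijection from the nonzero fixed points of $\Phi$ to the critical points with $f(x)>\mu_kn$, and*
$$f(x)=\mu_kn+d^{k/2}\|w\|^{2-k}.$$
*The index of $x$ is $s(w)-1$, and $x$ is nondegenerate if and only if $1$ is not an eigenvalue of $\Phi'(w)$.*

*Proof.* The homogeneous polynomial $P(w)=\langle w,\Phi(w)\rangle$ has gradient $k\Phi$ and equals $d^{-k/2}(f-\mu_kn)$ on the sphere. So $x$ is critical exactly when $\Phi(x)=P(x)x$. For $P(x)>0$, this says that $w=P(x)^{-1/(k-2)}x$ is fixed. The spherical Hessian of $P$ at $x$ is the restriction of $kP(x)(\Phi'(w)-\mathrm{Id})$ to $x^\perp$. The remaining direction $x$ is an eigenvector of $\Phi'(w)$ with eigenvalue $k-1>1$. ∎

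### 2.2 The ground state of a spherical spin glass

By the Hermite expansion, $\xi$ is a polynomial with nonnegative coefficients, $\xi(0)=0$ and $\xi'(1)=1$. We set
$$\omega=\xi''(1)=\frac{(k-1)^2}{2k-3}\in(1,k-1),\qquad p=\frac1{\xi(1)}=\frac{k^2}{(2k-1)(1-\mu_k^2/\mu_{2k})}.$$
Let $G$ be the centered Gaussian field on $S^{d-1}$ with covariance $\xi(\langle x,y\rangle)/d$.

**Theorem 2.2** ([CS17, Theorem 1 and Proposition 1]). *For $h\ge0$ and any unit vector $v$,*
$$\lim_{d\to\infty}\mathbb E\max_x\big(G(x)+h\langle v,x\rangle\big)=\mathcal E(h):=\min_\varphi\Big(\mathcal P(\varphi)+\frac{h^2}2\varphi(0)\Big),$$
*where $\varphi$ ranges over the class that defines $E=\mathcal E(0)$. If $1+h^2\ge\omega$, then $\mathcal E(h)=\sqrt{1+h^2}$.*

In the notation of [CS17], $\varphi(t)=L-\int_0^t\alpha$. That paper has no linear term in $\xi$. For odd $k$, we condition on the linear part of $G$ and absorb it into the external field, whose squared norm then tends to $h^2+\xi'(0)$.

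**Lemma 2.3.** *We have $2\sqrt\omega/(1+\omega)\le E\le1$, and the minimizer of $\mathcal P$ satisfies $\varphi(0)\le pE$.*

*Proof.* Let $\nu$ be the probability measure on $[0,1]$ with distribution function $\xi'$. Then $2\mathcal P(\varphi)=\int\varphi\,d\nu+\int\varphi^{-1}dt$, and $\varphi\equiv1$ gives $E\le1$.

Jensen's inequality gives $\xi'(t)\ge t^\omega$. Since $\varphi$ is nonincreasing, $\int\varphi\,d\nu\ge\int\varphi\,\omega t^{\omega-1}dt$. By AM–GM, $\mathcal P(\varphi)\ge\int\sqrt{\omega t^{\omega-1}}\,dt=2\sqrt\omega/(1+\omega)$.

The minimizer is optimal under scaling, so $\int\varphi\,d\nu=E$. Concavity gives $\varphi(t)\ge\varphi(0)(1-t)$, and $\int(1-t)\,d\nu=\xi(1)=1/p$. ∎

Since $1<\omega<k-1$, the lemma gives $E>2\sqrt{k-1}/k=V(m_0)$, as claimed in the introduction.

## 3 Proof Overview

**Concentration properties of the components.** For a unit vector $x$, let $S_u(x)=\{i:|\langle a_i,x\rangle|>u\}$. The next two lemmas are proved in Appendix A. The first says that the components in $S_u(x)$ are nearly orthogonal. The second says that the other components contribute little after centering.

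**Lemma 3.1.** *Let $0<\eta\le1/2$ and $u\ge2$ satisfy $10^3\eta^{-2}\log(e\rho u^2)\le u^2\le d$. With probability $1-O(n^{-10})$, we have $\|B_IB_I^\top-\mathrm{Id}\|\le\eta$ whenever $|I|\le\lceil2d/u^2\rceil$, and $|S_u(x)|\le2d/u^2$ for all unit $x$.*

**Lemma 3.2.** *For each $\eta\in(0,1/2]$ there are $K,K'$, depending on $\eta$ and $k$, such that $u=K\sqrt{\log(e\rho)}$ satisfies the hypothesis of Lemma 3.1 and, with probability $1-O(n^{-10})$,*
$$\Big\|M(x)-\sum_{i\in S_u(x)}\langle b_i,x\rangle^{k-2}b_ib_i^\top\Big\|\le K'\Delta\qquad\text{for all unit }x.$$

### 3.1 Ranks up to $cd^{k-1}$

Choose $\eta$ small in terms of $k$ and $\varepsilon$, and then $\gamma$ large in terms of $\eta$. Put
$$R=(\gamma\Delta)^{-1/(k-2)}=\sqrt d\,(\gamma\sqrt\rho)^{-1/(k-2)}.$$
By Claim 2.1, critical points in $L_\gamma$ correspond to fixed points with $0<\|w\|\le R$. We take $c\le4^{2-k}\gamma^{-2}$, so that $R\ge2$.

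Let $S(w)=\{i:|z_i|>\eta\}$ and $N(w)=M(w)-\sum_{i\in S(w)}z_i^{k-2}b_ib_i^\top$. On the events of the two lemmas,
$$\|B_IB_I^\top-\mathrm{Id}\|\le\eta\qquad\text{for }|I|\le32R^2/\eta^2,\tag{1}$$
$$|S(w)|\le2\|w\|^2/\eta^2\quad\text{and}\quad\|N(w)\|\le2\eta\qquad\text{for }\|w\|\le4R.\tag{2}$$
Indeed, for large $\gamma$ we have $4uR\le\eta\sqrt d$ for every $\rho\ge1$. This gives (1). It also gives $S(w)\subseteq S_u(w/\|w\|)$, so $\eta^2|S(w)|\le(1+\eta)\|w\|^2$. Finally, homogeneity gives $\|N(w)\|\le(1+\eta)\eta^{k-2}+4^{k-2}K'/\gamma\le2\eta$.

Let $\mathcal R$ be the set of real solutions of $t^{k-1}=t$. It is $\{0,\pm1\}$ for even $k$ and $\{0,1\}$ for odd $k$. A *pattern* is a vector $\sigma\in\mathcal R^n$, and its *size* is the size of its support. Section 4 proves the following two results.

**Proposition 3.3.** *Assume (1) and (2). If $\Phi(w)=w$ and $0<\|w\|\le R$, then $s(w)=(1\pm C\eta)\|w\|^2$. Moreover, $\|w-B^\top\sigma\|\le C\eta\|w\|$ for some pattern $\sigma$ of size $s(w)$.*

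**Proposition 3.4.** *Let $r=\min\{R,c_\eta(d/\log d)^{1/4}\}$, where $c_\eta>0$ is small enough in terms of $\eta$ and $k$. With probability $1-O(n^{-10})$, the following holds for all $1\le s\le r^2/4$. The fixed points with $0<\|w\|\le R$ and $s(w)=s$ are nondegenerate, and they are in bijection with the patterns of size $s$. For $s=1$, the direction of each is within $C\Delta$ of the corresponding point of $\mathcal A$.*

**Proof of Theorem 1.1.** Part (b) follows from Claim 2.1 and Proposition 3.3, since by (1) replacing each $b_i$ with $\bar a_i$ moves $B^\top\sigma$ by at most $C\eta\sqrt s$. Part (c) is Proposition 3.4, once we also require $c\le c_\eta^2/4$. A local maximum has index $0$, and a nondegenerate critical point of index $0$ is a local maximum. So (a) is the case $s=1$. ∎

### 3.2 Ranks proportional to $d^{k-1}$

Now let $n/d^{k-1}\to\kappa$. Here and in Section 5, constants may also depend on $\kappa$. Set $u=\log d$, $\Lambda=k\sqrt{\mu_{2k-2}nd}$, and
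$$F=\frac{f-\mu_kn}\Lambda,\qquad H(x)=\frac1\Lambda\sum_i\big([\langle a_i,x\rangle]_u^k-\mathbb E[Z]_u^k\big),\qquad\theta=\lim\frac{d^{k/2}}\Lambda=\frac1{k\sqrt{\mu_{2k-2}\kappa}}.$$
Let $\theta_c$ be the value of $\theta$ at $\kappa=\kappa_k$.

Write $m_i(x)=\langle\bar a_i,x\rangle$. Let $J(x)$ index the $\ell=\lceil\log d\rceil$ largest values of $|m_i(x)|$. Let $q(x)$ be the norm of the projection of $x$ onto the span of these components, so that $q(x)\ge\max_i|m_i(x)|$. By Lemma 3.1 with $\eta=u^{-1/3}$, with high probability any $\ell$ of the $\bar a_i$ have Gram matrix $\mathrm{Id}+o(1)$ in operator norm. In particular,
$$\sum_{i\in J(x)}m_i(x)^2=q(x)^2+o(1),\qquad m_i(x)^2\le2/\ell\quad\text{for }i\notin J(x).\tag{3}$$

Correlation with the components lowers the largest possible value of $H$. We quantify this with the function
$$U(m)=\min\Big\{\sqrt{1-m^2},\ E-\frac{m^2}{2pE}\Big\}.$$

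**Proposition 3.5.** *Fix $h\ge0$. With high probability $\max|F|\le C$ and, uniformly in $x\in S^{d-1}$ and $v\in\mathcal A$,*
$$F(x)=H(x)+\theta\sum_{i\in J(x)}m_i(x)^k+o(1),\tag{4}$$
$$H(x)\le U(q(x))+o(1),\tag{5}$$
$$\max_y\big(H(y)+h\langle v,y\rangle\big)=\mathcal E(h)+o(1).\tag{6}$$

This reduces the height of the landscape to a scalar problem, which is solved in Appendix B. For $\kappa<\kappa_k$ we write $V_*=V(m_*)$.

**Lemma 3.6.** *We have $\theta_cm^k+U(m)\le E$ on $[0,1]$. If $\kappa<\kappa_k$, then $\theta m^k+U(m)\le V_*$, with strict inequality for $m\ne m_*$. In that case $g_\theta(m)=\theta m^k+\sqrt{1-m^2}$ satisfies $g_\theta(m_*)=V_*$, $g_\theta'(m_*)=0$ and $g_\theta''(m_*)<0$.*

To count the local maxima we also need to control pairs of points. Let $F_v(x)=H(x)+\theta\langle v,x\rangle^k$.

**Proposition 3.7.** *Let $\kappa<\kappa_k$. There are $\varepsilon_0,c_0>0$ such that, with high probability, uniformly in $v\in\mathcal A$ and in unit vectors $x_1,x_2$ with $\langle v,x_1\rangle,\langle v,x_2\rangle\in[m_*-\varepsilon_0,m_*+\varepsilon_0]$,*
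$$F_v(x_1)+F_v(x_2)\le2V_*-c_0\|x_1-x_2\|^2+o(1).$$

**Proof of Theorem 1.2.** Let $m_+(x)=\max(0,\max_{v\in\mathcal A}\langle v,x\rangle)$, so $m_+\le q$. By (3)–(5),
$$F\le U(q)+\theta q^2m_+^{k-2}+o(1)\le U(q)+\theta q^k+o(1).\tag{7}$$

*Part (b).* By (6) with $h=0$, a maximizer of $H$ has $H=E+o(1)$. By (5) it has $q=o(1)$, so (4) gives $\max F\ge E-o(1)$. On the other hand, (7) and Lemma 3.6 give $F\le E-(\theta_c-\theta)q^k+o(1)$. Since $\theta<\theta_c$, every maximizer of $F$ has $q=o(1)$.

*Part (a): each component reaches the height $V_*$.* Let $h=m_*/\sqrt{1-m_*^2}$. Then $1+h^2>k-1>\omega$, so $\mathcal E(h)=\sqrt{1+h^2}$. For $v\in\mathcal A$, let $x$ attain the maximum in (6). By (5),
$$\sqrt{1+h^2}-o(1)\le\sqrt{1-q(x)^2}+h\langle v,x\rangle\le\sqrt{1-q(x)^2}+hq(x).$$
The last expression is at most $\sqrt{1+h^2}$, with equality only at $q=m_*$. So both $q(x)$ and $\langle v,x\rangle$ equal $m_*+o(1)$, and $H(x)=\sqrt{1-m_*^2}+o(1)$. By (3) and (4), $F(x)=V_*+o(1)$. By (7) and Lemma 3.6, $\max F\le V_*+o(1)$.

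*Localization.* Fix a small $\epsilon>0$. By (7) and Lemma 3.6, a point where $F$ is close to $V_*$ has both $q$ and $m_+$ close to $m_*$. Hence there is $\delta\in(0,\epsilon^3)$ with the following property. Every $x$ in $L=\{F\ge V_*-\delta\}$ has some $v=\pm\bar a_j\in\mathcal A$ with
$$|\langle v,x\rangle-m_*|\le\epsilon,\qquad\sum_{i\in J(x)\setminus\{j\}}m_i(x)^2\le\epsilon^2.$$
So $L$ is the disjoint union of the compact sets $L^v=\{x\in L:\langle v,x\rangle\ge1/2\}$. By the previous step, each $L^v$ is nonempty, and a maximizer $x_v$ of $F$ on it has value $V_*+o(1)$. It is therefore a local maximum on the sphere, and (7) gives $\langle x_v,v\rangle=m_*+o(1)$.

*Uniqueness.* Let $x\in L^v$, and let $y$ be a unit vector with $\|y-x\|\le\epsilon$. Then $j\in J(y)$, and $\sum_{i\in J(y)\setminus\{j\}}m_i(y)^2\le(3\epsilon)^2$. Since $k\ge3$, (4) gives $F(y)\le F_v(y)+C\epsilon^3$. By Proposition 3.7,
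$$F(y_1)+F(y_2)\le2V_*-c_0\|y_1-y_2\|^2+C\epsilon^3\tag{8}$$
for all unit $y_1,y_2$ within distance $\epsilon$ of $L^v$. In particular, $L^v$ has diameter at most $C\epsilon^{3/2}$.

On a great circle, $F$ is a trigonometric polynomial of degree at most $k$ that is bounded by $C$. Its third derivative is therefore also bounded by a constant. Apply (8) to the two points $x\cos\epsilon\pm y\sin\epsilon$, where $x\in L^v$ and $y\perp x$ is a unit vector. Taylor's formula gives
$$2(V_*-\delta)+\epsilon^2\,\mathrm{Hess}\,F(x)[y,y]\le2V_*-c_0\epsilon^2+C\epsilon^3.$$
For small $\epsilon$, it follows that $\mathrm{Hess}\,F\preceq-(c_0/2)\,\mathrm{Id}$ on $L^v$. Along the arc between two points of $L^v$, the second derivative of $F$ is then at most $-c_0/2+C\epsilon^{3/2}<0$. So $x_v$ is the only critical point in $L^v$. Finally, $L=L_\gamma$ for $\gamma=k\sqrt{\mu_{2k-2}}\,(V_*-\delta)$. ∎

## 4 Counting Critical Points of Each Index

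We use the notation of Section 3.1 and assume (1) and (2). The constants $C$ do not depend on $\eta$. Since the real roots of $t-t^{k-1}$ are simple,
$$\mathrm{dist}(t,\mathcal R)\le C|t-t^{k-1}|\qquad\text{for all }t\in\mathbb R.\tag{9}$$

### 4.1 Proof of Proposition 3.3

Let $S=S(w)$ and $y=(z_i^{k-1})_{i\in S}$. The fixed point equation reads
$$w=B_S^\top y+N(w)w.$$
By (1) and (2), $\|y\|\le2\|w\|$. Multiplying by $B_S$ gives $\|z_S-y\|\le C\eta\|w\|$.

For $i\in S$, let $\sigma_i$ be a point of $\mathcal R$ nearest to $z_i$. Put $\sigma_i=0$ for $i\notin S$. By (9),
$$\|z_S-\sigma_S\|\le C\eta\|w\|,\qquad\text{and hence}\qquad\|w-B^\top\sigma\|\le C\eta\|w\|.\tag{10}$$
By (1), the size $s'$ of $\sigma$ is $(1\pm C\eta)\|w\|^2$.

Let $D$ be the diagonal matrix with entries $(k-1)z_i^{k-2}$, $i\in S$. Then $\|\Phi'(w)-B_S^\top DB_S\|\le C\eta$. Apart from zeros, $B_S^\top DB_S$ has the same eigenvalues as $(B_SB_S^\top)^{1/2}D(B_SB_S^\top)^{1/2}$. By the Courant–Fischer theorem, these are the entries of $D$ multiplied by factors in $[1-\eta,1+\eta]$. Therefore
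$$\#\{i:D_{ii}\ge3/2\}\le s(w)\le\#\{i:D_{ii}\ge1/2\}.$$
The number $(k-1)\sigma_i^{k-2}$ equals $k-1\ge2$ on the support of $\sigma$ and $0$ elsewhere. So, by (10) and Markov's inequality, both counts are within $C\eta^2\|w\|^2$ of $s'$. This proves the first assertion.

For the second, change $|s(w)-s'|$ entries of $\sigma$ so that its size becomes $s(w)$. By (1), this moves $B^\top\sigma$ by at most $C\eta\|w\|$. ∎

### 4.2 Proof of Proposition 3.4

The bound (10) controls the coordinates only on average. An exact count needs control of each coordinate. Let $\psi(t)=[t]_\eta^{k-1}$ and
$$\Psi(w)=\Phi(w)-\sum_i\big(z_i^{k-1}-\psi(z_i)\big)b_i.$$
This map is locally Lipschitz, vanishes at $0$, and has derivative $(k-1)N(w)$ almost everywhere. By (2), it is $C\eta$-Lipschitz on the ball of radius $4R$.

Let $\mathcal Y$ be the set of vectors in $\mathbb R^n$ with norm at most $2r$ and at most $2r^2/\eta^2$ nonzero entries.

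**Lemma 4.1.** *Outside a further event of probability $O(n^{-10})$, the following holds. Suppose $\|w\|\le4r$, $y\in\mathcal Y$ and $w=\Psi(w)+B^\top y$. Then for every $j$, the number $t_j=\psi(z_j)+y_j$ satisfies*
$$|z_j-t_j|\le C\eta|t_j|+\eta/2.$$

*Proof.* Fix $j$. The map $\Psi_j(w)=\Psi(w)-\psi(z_j)b_j$ does not depend on $b_j$. Consider the event that $\Psi_j$ is $C\eta$-Lipschitz on the ball of radius $4r$ and that (1) holds for all $I\not\ni j$. This event is implied by (1) and (2), and it is independent of $b_j$. Condition on $(b_i)_{i\ne j}$ in this event.

Let $y\in\mathcal Y$ have $y_j=0$. Since $\|B^\top y\|\le3r$, the map $\Psi_j+B^\top y$ is a contraction of that ball into itself. Its fixed point $W(y)$ satisfies $W(0)=0$ and $\|W(y)-W(y')\|\le2\|y-y'\|$.

The process $y\mapsto\langle b_j,W(y)\rangle$ is Gaussian. Its increments are dominated by those of $2\langle\zeta,y\rangle/\sqrt d$, where $\zeta\sim\mathcal N(0,\mathrm{Id}_n)$. We have $\|y\|_1\le3r^2/\eta$ and $\mathbb E\|\zeta\|_\infty\le C\sqrt{\log n}$. So Sudakov–Fernique and Gaussian concentration give, with probability $1-O(n^{-11})$,
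$$\sup_y|\langle b_j,W(y)\rangle|\le\frac{Cr^2}\eta\sqrt{\frac{\log n}d}\le\frac\eta2.$$
The last step is the choice of $c_\eta$. Take a union bound over $j$.

Now let $w,y$ be as in the statement. Let $W$ be the fixed point for $y$ with its $j$-th entry set to zero. Then
$$w-W=\Psi_j(w)-\Psi_j(W)+t_jb_j,$$
so $\|w-W-t_jb_j\|\le C\eta|t_j|$. Take the inner product with $b_j$ and use $\|b_j\|^2=1\pm\eta$. ∎

Fix $\delta_0\in(0,1/4)$, depending only on $k$, such that $(k-1)|t^{k-2}-t_0^{k-2}|\le1/10$ whenever $t_0\in\mathcal R$ and $|t-t_0|\le\delta_0$. We take $\eta$ much smaller than $\delta_0$. The *cell* of a pattern $\sigma$ is
$$\mathcal U_\sigma=\{w:\|w\|\le r,\ \|Bw-\sigma\|_\infty\le\delta_0\}.$$
The cells are convex and pairwise disjoint.

**Every relevant fixed point lies in a cell.** Let $w$ be a fixed point with $0<\|w\|\le R$ and $s(w)\le r^2/4$. Proposition 3.3 gives $\|w\|\le r$. The vector with entries $y_i=z_i^{k-1}-\psi(z_i)$ is supported on $S(w)$. Since $|y_i|\le|z_i|^{k-1}$, Section 4.1 gives $\|y\|\le2r$. So Lemma 4.1 applies, and
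$$|z_j-z_j^{k-1}|\le C\eta|z_j|^{k-1}+\eta/2\qquad\text{for all }j.$$
This forces $|z_j|\le3$. Then (9) gives $\mathrm{dist}(z_j,\mathcal R)\le C\eta\le\delta_0$.

**A cell contains at most one fixed point.** Let $I$ be the support of $\sigma$, and let $\Pi$ be the orthogonal projection onto the span of $(b_i)_{i\in I}$. For $w\in\mathcal U_\sigma$ we have $I\subseteq S(w)$. So (1) and (2) give
$$\|\Phi'(w)-(k-1)\Pi\|\le1/10+C\eta\le1/5.$$
Hence a fixed point in $\mathcal U_\sigma$ is nondegenerate and has $s(w)=|I|$. The matrix $\Omega=\mathrm{Id}-(k-1)\Pi$ satisfies $\|\Omega^{-1}\|\le1$. By convexity of the cell,
$$\|(w-\Phi(w))-(w'-\Phi(w'))\|\ge\tfrac45\|w-w'\|\qquad\text{for }w,w'\in\mathcal U_\sigma.\tag{11}$$

**The cell of a pattern of size $1\le s\le r^2/4$ contains a fixed point.** For $i\in I$, let $\chi_i$ be the $C^1$ function that equals $t^{k-1}$ on $[\sigma_i-\delta_0,\sigma_i+\delta_0]$ and is affine on each side of this interval. Then $\chi_i(\sigma_i)=\sigma_i$ and $|\chi_i'-(k-1)|\le1/10$. Put $y_i(w)=\chi_i(z_i)-\psi(z_i)$ for $i\in I$ and $y_i(w)=0$ otherwise. Define
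$$\widetilde\Phi(w)=\Psi(w)+B^\top y(w).$$
The map $\widetilde\Phi-(k-1)\Pi$ is $1/5$-Lipschitz on the ball of radius $4R$. Hence so is $w\mapsto w-\Omega^{-1}(w-\widetilde\Phi(w))$.

At $w_0=B^\top\sigma$, (1) gives $\|y(w_0)-\sigma\|\le C\eta\sqrt s$, and therefore $\|\widetilde\Phi(w_0)-w_0\|\le C\eta\sqrt s$. By the contraction principle, $\widetilde\Phi$ has a fixed point $w$ with $\|w-w_0\|\le C\eta\sqrt s$. In particular $\|w\|\le r$ and $y(w)\in\mathcal Y$, so Lemma 4.1 applies.

- If $j\notin I$, then $|t_j|\le\eta^2$. So $|z_j|\le2\eta^2+\eta/2\le\eta$.
- If $j\in I$, then $t_j=\chi_j(z_j)$. So $|t_j-z_j|\ge0.9|z_j-\sigma_j|$ and $|t_j|\le1+k|z_j-\sigma_j|$. It follows that $|z_j-\sigma_j|\le C\eta\le\delta_0$.

Thus $w\in\mathcal U_\sigma$, and $t_j=z_j^{k-1}$ for every $j$. This means that $\Phi(w)=\widetilde\Phi(w)=w$, which completes the bijection.

**Location of the local maxima.** Let $\sigma$ have support $\{j\}$, and let $w$ be its fixed point. The vector $w_1=\sigma_j\|b_j\|^{-(2k-2)/(k-2)}b_j$ lies in $\mathcal U_\sigma$ by (1), and it satisfies $\langle b_j,w_1\rangle^{k-1}b_j=w_1$. With $\alpha_i=\langle a_i,\bar a_j\rangle$, (11) gives
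$$\|w-w_1\|\le Cd^{-k/2}\Big\|\sum_{i\ne j}\alpha_i^{k-1}a_i-\mu_kn\,\bar a_j\Big\|.$$
Given $a_j$, the $\alpha_i$ with $i\neq j$ are independent standard Gaussians. By Markov's inequality with a large fixed moment, with probability $1-O(n^{-11})$,
$$\Big|\sum_{i\ne j}\alpha_i^k-\mu_kn\Big|\le\sqrt{nd},\qquad\sum_{i\ne j}\alpha_i^{2k-2}\le Cn.$$
The first bound controls the part of the vector along $\bar a_j$. Given also the $\alpha_i$, the orthogonal part is a centered Gaussian vector with variance at most $Cn$ in each direction. Its norm is at most $C\sqrt{nd}$ with probability $1-e^{-d}$. A union bound over $j$ gives $\|w-w_1\|\le C\Delta$. ∎

## 5 Comparison with a Spherical Spin Glass

We use the notation of Section 3.2. The Lipschitz constant of $H$ is at most $ku^{k-1}\sqrt{nd}\,\|B\|/\Lambda$. This is $o(n)$, both in expectation and with high probability.

A *problem* consists of a number $j\in\{1,2\}$, a nonempty compact set $\mathcal K\subseteq(S^{d-1})^j$, and a vector $y$ whose norm is at most a fixed constant. Its value on a field $X$ is
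$$\mathrm{val}(X)=\max_{(x_a)\in\mathcal K}\Big(\sum_{a\le j}X(x_a)+\langle y,x_1\rangle\Big).$$

**Lemma 5.1.** *Consider $\exp(O(\log^2d))$ problems, each determined by a prescribed set of at most $\ell$ components. With high probability, $\mathrm{val}(H)=\mathbb E_G\,\mathrm{val}(G)+o(1)$ uniformly over these problems, where $G$ is independent of the components.*

*Proof.* Changing one component changes $H$ by at most $2u^k/\Lambda$ everywhere. Resampling $\ell$ components therefore costs $o(1)$, and we may treat each problem as deterministic. By bounded differences, $\mathrm{val}(H)$ is within $1/u$ of its mean except with probability $2\exp(-d/(Cu^{2k+2}))$. This survives the union bound. It remains to compare the expectations.

Replace $\mathcal K$ by a $1/n$-net of itself, of size $e^{O(du)}$. For $H$, this changes the expected value by $o(1)$. The same holds for $G$. Indeed, $\sqrt d\,G$ is a fixed combination of forms given by i.i.d. Gaussian tensors, and their expected injective norms are $O(\sqrt d)$. Next replace the maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ with $\beta=du^2$. This costs $O(1/u)$.

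Write $G=\Lambda^{-1}\sum_iG_i$, where the $G_i$ are independent Gaussian fields with covariance $k^2\mu_{2k-2}\xi$. We exchange the summands of $\Lambda H$ for the $G_i$ one at a time. Let $Y$ be either version of the current summand, summed over the $j$ points. Let $\phi(t)$ be the soft maximum when this summand is multiplied by $t\in[0,1]$, and let $\langle\cdot\rangle_t$ be the corresponding Gibbs average. Then
$$\phi'(0)=\frac{\langle Y\rangle_0}\Lambda,\qquad\phi''(0)=\frac\beta{\Lambda^2}\big(\langle Y^2\rangle_0-\langle Y\rangle_0^2\big),\qquad|\phi'''(t)|\le\frac{8\beta^2}{\Lambda^3}\langle|Y|^3\rangle_t.$$
The average $\langle\cdot\rangle_0$ is independent of $Y$. Both versions of $Y$ are centered, and by Cauchy–Schwarz their covariances differ by at most $Ce^{-u^2/4}$.

With $\lambda=t\beta/\Lambda$, Jensen's inequality gives $\langle|Y|^3\rangle_t\le\langle|Y|^3e^{\lambda Y}\rangle_0\langle e^{-\lambda Y}\rangle_0$. Since $\lambda u^k=o(1)$, Hölder's inequality bounds the expectation of this product by $C$ for both versions. The $n$ exchanges therefore cost at most
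$$Cn\Big(\frac\beta{\Lambda^2}e^{-u^2/4}+\frac{\beta^2}{\Lambda^3}\Big)\le C\big(u^2e^{-u^2/4}+u^4\rho^{-1/2}\big)=o(1).\qquad∎$$

### 5.1 Proof of Proposition 3.5

Lemmas 3.1 and 3.2 with $\eta=1/2$ give $\|M(x)\|\le C$ on the sphere, so $|F|\le C$.

For (4), use Lemma 3.1 with $u=\log d$ and $\eta=u^{-1/3}$. Clipping affects only the indices in $S_u(x)$. Their clipped values total $O(u^{k-2}d)=o(\Lambda)$, and the mean changes by $O(ne^{-u^2/4})=o(\Lambda)$. Also $\|a_i\|^k/\Lambda=\theta+o(1)$ and $\sum_{i\in S_u(x)}m_i^2\le2$. Hence
$$F(x)=H(x)+\theta\sum_{i\in S_u(x)}m_i^k+o(1).$$
By (3), the indices in $S_u(x)\setminus J(x)$ contribute $O(\ell^{-1/2})$. Those in $J(x)\setminus S_u(x)$ contribute $O(\ell u^kd^{-k/2})$. This proves (4).

Equation (6) follows from Lemma 5.1 and Theorem 2.2.

For (5), taking $h=m/\varphi(0)$ in Theorem 2.2 gives
$$\inf_{h\ge0}\big(\mathcal E(h)-hm\big)\le\mathcal P(\varphi)-\frac{m^2}{2\varphi(0)}\qquad\text{for every admissible }\varphi.$$
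Over constant functions $\varphi$, the infimum of the right side is $\sqrt{1-m^2}$. For the minimizer of $\mathcal P$, the right side is at most $E-m^2/(2pE)$, by Lemma 2.3. So the left side is at most $U(m)$. Given $\epsilon>0$, compactness yields a finite set $\mathcal H\subset[0,\infty)$ with
$$\min_{h\in\mathcal H}\big(\mathcal E(h)-hm\big)\le U(m)+\epsilon\qquad\text{for all }m\in[0,1].$$

For each set of $\ell$ components, take a $1/d$-net of the unit sphere of their span. There are at most $(3dn)^\ell$ net points $y$ in total. By Lemma 5.1, $H(x)\le\mathcal E(h)-h\langle y,x\rangle+o(1)$ for all $x$, all such $y$ and all $h\in\mathcal H$. For every $x$, some net point has $\langle y,x\rangle\ge q(x)-1/d$. Since $\epsilon$ was arbitrary, (5) follows. ∎

### 5.2 Proof of Proposition 3.7

By Lemma 3.6, we can choose $\varepsilon_0$ so that $[m_*-\varepsilon_0,m_*+\varepsilon_0]\subset(m_0,1)$ and, for $m_1,m_2$ in this interval,
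$$g_\theta(m_1)+g_\theta(m_2)\le2V_*-(m_1-m_2)^2/C.\tag{12}$$
In this subsection, $m_1$ and $m_2$ denote the correlations of $x_1$ and $x_2$ with $v$. Write $x_a=m_av+\tau_ae_a$, where $\tau_a=\sqrt{1-m_a^2}$ and $e_a\perp v$ is a unit vector. Let $\vartheta\in[0,\pi]$ be the angle between $e_1$ and $e_2$. Let $\mathcal K$ be the set of pairs with given $(m_1,m_2,\vartheta)$. The Gram matrix $(t_{ab})$ of the pair and the distance $D=\|x_1-x_2\|$ are constant on $\mathcal K$.

**Gaussian comparison.** Since $m_a^2>1/2$, any two of the points involved have positive inner product. The function $\xi$ is convex on $[0,1]$. So the increment of $G(x_1)+G(x_2)$ between two pairs in $\mathcal K$ has variance
$$\frac2d\sum_{a,b}\big(\xi(t_{ab})-\xi(\langle x_a,x_b'\rangle)\big)\le\frac2d\sum_{a,b}\xi'(t_{ab})\big(t_{ab}-\langle x_a,x_b'\rangle\big).$$
Define $\vartheta'\in[0,\pi/2]$ by $\cos\vartheta'=\xi'(t_{12})$. The right side is the increment variance of
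$$d^{-1/2}\big(\langle\zeta,x_1\rangle+\langle\zeta\cos\vartheta'+\zeta'\sin\vartheta',x_2\rangle\big),$$
where $\zeta,\zeta'$ are independent standard Gaussian vectors.

The part of this process along $v$ is centered and constant on $\mathcal K$. For the rest, write $e_2=e_1\cos\vartheta+e'\sin\vartheta$ with $e_1,e'$ orthonormal. The rest then equals $d^{-1/2}\,\mathrm{tr}\big(A\,[e_1,e']^\top[\zeta,\zeta']\big)$, where
$$A=\tau_1\begin{pmatrix}1&0\\0&0\end{pmatrix}+\tau_2\begin{pmatrix}\cos\vartheta'\\\sin\vartheta'\end{pmatrix}\begin{pmatrix}\cos\vartheta&\sin\vartheta\end{pmatrix}.$$
The nuclear norm of $A$ satisfies
$$\|A\|_*^2=\|A\|_F^2+2|\det A|=\tau_1^2+\tau_2^2+2\tau_1\tau_2\cos(\vartheta-\vartheta').$$
Also $\mathbb E\|[\zeta,\zeta']\|\le\sqrt d+\sqrt2$. By Sudakov–Fernique,
$$\mathbb E\max_{\mathcal K}\big(G(x_1)+G(x_2)\big)\le\tau_1+\tau_2-(\vartheta-\vartheta')^2/C+o(1).\tag{13}$$

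**From angles to distance.** We have $4\sin^2(\vartheta'/2)=2(1-\xi'(t_{12}))\le\omega D^2$, and
$$D^2=(m_1-m_2)^2+(\tau_1-\tau_2)^2+4\tau_1\tau_2\sin^2(\vartheta/2).$$
Therefore
$$D\le C|m_1-m_2|+|\vartheta-\vartheta'|+\sqrt{\tau_1\tau_2\,\omega}\;D.$$
Since $\tau_1\tau_2\,\omega\le\omega/(k-1)<1$, we obtain $D\le C(|m_1-m_2|+|\vartheta-\vartheta'|)$. Together with (12) and (13), this gives
$$\theta m_1^k+\theta m_2^k+\mathbb E\max_{\mathcal K}\big(G(x_1)+G(x_2)\big)\le2V_*-c_0D^2+o(1).$$

Apply Lemma 5.1 to all $v\in\mathcal A$ and all $(m_1,m_2,\vartheta)$ in a grid of mesh $1/n$. These are $O(n^4)$ problems. Every pair in the statement is within $C/n$ of a pair with grid parameters, and $H$ is $o(n)$-Lipschitz. This proves the proposition. ∎

## 6 Conclusion

The superlevel set phenomenon found by Ge and Ma holds for every order $k\ge3$, and it ends at rank $\kappa_kd^{k-1}$. Up to a small constant times this rank, the saddle points in the superlevel set also follow the pattern of an orthogonal tensor.

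We have not treated the case $\kappa=\kappa_k$ or optimized the level $\gamma$, and our exact count stops at index of order $\sqrt{d/\log d}$. The results are geometric and do not provide a starting point in $L_\gamma$. For lower bounds on the power method from a random start, see [WZ23].

## A Concentration Toolbox

**Proof of Lemma 3.1.** For $s\le d$, the singular values of an $s\times d$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt s+t)$, except with probability $2e^{-t^2/2}$ [DS01, Theorem II.13]. Take $t=5\sqrt{s\log(en/s)}$. A union bound over the at most $(en/s)^s$ sets of each size $s$ leaves a failure probability of $O(n^{-10})$.

For $s\le\lceil2d/u^2\rceil\le3d/u^2$, the hypothesis gives $6\sqrt{s\log(en/s)}\le\eta\sqrt d/3$. This proves the first assertion. If $S_u(x)$ contained a set $I$ of size $\lceil2d/u^2\rceil$, then $\|B_Ix\|^2>2$, which contradicts the first assertion. ∎

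**Proof of Lemma 3.2.** The hypothesis of Lemma 3.1 holds when $K$ is large. For $t=(x,y)$ in the product of two unit balls, let
$$Y_t(a)=[\langle a,x\rangle]_u^{k-2}\,[\langle a,y\rangle]_u^2,\qquad X_t=\sum_i\big(Y_t(a_i)-\mathbb EY_t\big).$$
By telescoping, $|Y_t-Y_{t'}|$ is at most a sum of $k$ terms. Each term is the absolute value of a Gaussian of variance at most $\|t-t'\|^2$, times $k-1$ clipped factors. Each clipped factor is bounded both by $u$ and by the absolute value of a Gaussian of variance at most $1$. Hölder's inequality therefore gives
$$\mathbb E|Y_t-Y_{t'}|^j\le C\,j!\,(Cu^{k-1})^{j-2}\|t-t'\|^j\qquad(j\ge2).$$

Now chain from $X_0=0$ along $2^{-l}$-nets, $l\ge1$. Level $l$ has at most $e^{Cld}$ links, each of length at most $C2^{-l}$. By Bernstein's inequality, all increments at this level are at most $C2^{-l}(\sqrt{lnd}+u^{k-1}ld)$, except with probability $e^{-ld}$. Summing over $l$ gives, with probability $1-2e^{-d}$,
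$$\sup_t|X_t|\le C(\sqrt{nd}+u^{k-1}d).$$

Let $x,y$ be unit vectors, and write $\alpha_i=\langle a_i,x\rangle$ and $\beta_i=\langle a_i,y\rangle$. The quadratic form at $y$ of the matrix in the lemma, multiplied by $d^{k/2}$, is
$$\sum_{i\notin S_u(x)}\alpha_i^{k-2}\beta_i^2-n\,\mathbb E\,\alpha_1^{k-2}\beta_1^2.$$
We compare this with $X_{(x,y)}$. The random terms differ only for $i\in S_u(x)\cup S_u(y)$, and each differs by at most $u^{k-2}\beta_i^2$. By Lemma 3.1, these differences total at most $3u^{k-2}d$. The expectations differ by at most $Cne^{-u^2/4}\le Cd$.

Finally, $u^{k-1}d\le CK^{k-1}\sqrt{nd}$ for every $\rho\ge1$. Dividing by $d^{k/2}$ proves the lemma. ∎

## B Scalar Estimates

**Claim B.1.** *The function $\Xi(x)=x-1-(p-1)\big(1-(2x)^{-2/(k-2)}\big)$ is positive at $x=pE^2$, and $pE^2>1$.*

*Proof.* By Lemma 2.3, $pE^2\ge4p\omega/(1+\omega)^2$. The function $\Xi$ is convex and $\Xi(1)<0$. So it suffices to find $x_0\in(1,pE^2]$ with $\Xi(x_0)>0$. For $k\le6$ we use the following values.

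| $k$ | $p$ | $4\omega/(1+\omega)^2$ | $x_0$ | $\Xi(x_0)$ |
|---|---|---|---|---|
| 3 | $9/5$ | $48/49$ | $1.75$ | $>0.01$ |
| 4 | $5/2$ | $45/49$ | $2.25$ | $>0.08$ |
| 5 | $25/9$ | $448/529$ | $2.25$ | $>0.12$ |
| 6 | $378/113$ | $225/289$ | $2.5$ | $>0.20$ |

For $k\ge7$ we take $x_0=2.7$. This is allowed because
$$pE^2\ge4\cdot\frac{2k-3}{2k-1}\Big(\frac{k(k-1)}{k^2-2}\Big)^2,$$
and the right side is increasing for $k\ge4$ and exceeds $2.7$ at $k=7$.

The ratio $\mu_k^2/\mu_{2k}$ is $0$ for odd $k$. For even $k\ge8$ it equals $\prod_{j\le k/2}\frac{2j-1}{k+2j-1}\le\frac1{4k}$. In both cases $p-1\le(k-1)/2$. Using $1-e^{-y}\le2y/(2+y)$ for $y\ge0$, we get
$$(p-1)\big(1-5.4^{-2/(k-2)}\big)\le\frac{(k-1)\log5.4}{k-2+\log5.4}\le\log5.4<1.7.\qquad∎$$

**Proof of Lemma 3.6.** On $(0,1)$ we have
$$g_\theta'(m)=\frac m{\sqrt{1-m^2}}\Big(\sqrt{Q(m)/\kappa}-1\Big).$$
Also $Q'>0$ on $(0,m_0)$ and $Q'<0$ on $(m_0,1)$. So for $\kappa\le\kappa_k$, the only interior local maximum of $g_\theta$ is the root $m_*>m_0$ of $Q=\kappa$. It is the unique maximizer on $[m_0,1]$, and $g_\theta''(m_*)<0$. Substitution gives $g_\theta(m_*)=V(m_*)$.

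First take $\theta=\theta_c$. Then $\theta_c=g_{\theta_c}(1)<g_{\theta_c}(m_c)=E$. Let $x=pE^2$ and $\bar m=(2x)^{-1/(k-2)}<1$. For $m\le\bar m$,
$$\theta_cm^k\le\frac{Em^2}{2x}=\frac{m^2}{2pE},$$
so $\theta_cm^k+U(m)\le E$ on $[0,\bar m]$.

Claim B.1 rearranges to $1-\bar m^2<E^2(1-\bar m^2/x)$. Hence $\sqrt{1-\bar m^2}<E-E\bar m^2/(2x)$, which gives $g_{\theta_c}(\bar m)<E$. The maximum of $g_{\theta_c}$ on $[\bar m,1]$ is attained at an endpoint or at $m_c$, so it is at most $E$. Since $\theta_cm^k+U(m)\le g_{\theta_c}(m)$, the first assertion follows.

Now let $\kappa<\kappa_k$, so that $\theta>\theta_c$ and $m_*>m_c$. For $m\le m_c$, the first assertion gives
$$\theta m^k+U(m)\le E+(\theta-\theta_c)m_c^k=g_\theta(m_c)<V_*.$$
For $m\ge m_c$, we have $\theta m^k+U(m)\le g_\theta(m)\le V_*$, and the last inequality is strict unless $m=m_*$. ∎

**The constants for $k=3$ and $k=4$.** The equation $V(m_c)=E$ says that $\tau=\sqrt{1-m_c^2}$ is the smaller root of $(k-1)\tau^2-kE\tau+1=0$. Then $\kappa_k=\tau^2(1-\tau^2)^{k-2}/\mu_{2k-2}$, which is decreasing in $E$.

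For $k=4$ we have $\xi(t)=(3t^2+t^4)/10$. By AM–GM, $E\ge\int_0^1\sqrt{\xi''}>0.9847$. The best multiple of $\varphi(t)=1-0.45t$ gives
$$E^2\le0.73\cdot\frac{\log(1/0.55)}{0.45}<0.9848^2.$$
Hence $0.00613<\kappa_4<0.00614$.

For $k=3$ we have $\xi'(t)=(1+2t^2)/3\ge\int_0^t\frac43\max(y,2^{-1/2})\,dy$. The argument of Lemma 2.3, applied with this density, gives $E\ge(4+2^{1/4})/\sqrt{27}>0.9986$. Together with $E\le1$, this yields $0.0625\le\kappa_3<0.0629$.
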